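\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MSE}{\mathrm{MSE}_{\Ss}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the risk bound for kernel\\[2mm]
estimation of the intensity of Cox processes}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A Cox process is a Poisson process whose intensity is itself random. Such processes describe event data in a fluctuating environment, for instance insurance claims \cite{AA} or photon arrivals \cite{ZK}. When the environment is recorded along with the events, one wishes to estimate how the intensity depends on it.

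Klutchnikoff and Massiot \cite{KM} studied the following model. An $\RR^d$-valued co-process $Z$ on $[0,1]$ is read at random times $S_1<S_2<\cdots$, which generate a $\sigma$-algebra $\Ss$ and have counting process $M$. For a path $z$, write $\vec z_S(s)=(z_{S_1},\ldots,z_{S_{M_s}})$. Given $\Ss$ and $Z$, the counting process $N$ is Poisson with intensity
\[
\lambda(s,Z)=\theta_S\big(s,\vec Z_S(s)\big).
\]
The data are $n$ copies $(N^k,Z^k)$ of $(N,Z)$, i.i.d.\ given $\Ss$. The main theorem of \cite{KM} bounds the conditional mean squared error of a trimmed ratio of two kernel estimators. The purpose of this note is to give a short proof of that theorem.

The difficulty lies in the random denominator. The kernels of \cite{KM} change sign, so the denominator may be small while the numerator is not. The argument in \cite{KM} separates a martingale term and expands the reciprocal of the denominator to second order. It then uses moments of the denominator up to order eight and arrives at a bound with fifteen terms. Expansions of this kind go back to Collomb and were refined by Doukhan and Lang \cite{DL}, whose inequalities for ratios require nonnegative weights and moments of higher order. Comte and Marie \cite{CM} allow signed kernels in regression, with a bound that carries the inverse square of a threshold on the density.

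We use no expansion of the ratio. After rescaling, the estimator is $\sum w_kY_k$ divided by a number that is at least $1$. When $\sum w_k$ exceeds half its mean, the error is controlled by the second moment of one i.i.d.\ sum. Otherwise, its conditional second moment is at most a multiple of $(1+\sum|w_k|)^2$. We put this factor into the exponent of Chernoff's bound, after which the expectation factorizes. Splitting on the size of a denominator is a standard device, and so is the exponential bound \cite{Ch}. The gain comes from treating the numerator and the rare event in the same exponential, so that only two moments of the point process are needed.

Section~\ref{sec:results} recalls the estimator and states the results, which are proved in Section~\ref{sec:proofs}. Two elementary lemmas are proved in Section~\ref{sec:appendix}. The proof of the main theorem consists of Section~\ref{sec:main} and these two lemmas. We also recover the consistency and asymptotic normality results of \cite{KM}.

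\section{Estimation strategy and results}\label{sec:results}

\subsection{Estimation strategy}

Fix a time $t$ and a path $z$. As in \cite{KM}, we suppose that almost surely (a.s.) $M_t$ is finite and $S_{M_t}<t$, where $S_0=0$. Put
\[
D=dM_t,\qquad x=\vec z_S(t),\qquad X_k=\vec Z^k_S(t).
\]
Let $\theta$ be the restriction of $\theta_S$ to $(S_{M_t},t]\times\RR^D$. The target is $\theta_0=\theta(t,x)=\lambda(t,z)$.

Let $K$ and $H$ be kernels on $\RR$ and let $\bH=H^{\otimes D}$. The bandwidths $h,\eta$ and the trimming level $a_n$ are positive $\Ss$-measurable sequences. Each trajectory is first smoothed in time:
\[
Y_k=\frac1h\int_0^tK\Big(\frac{t-s}{h}\Big)\dd N^k_s .
\]
The estimator of \cite{KM} is $\tilde\lambda=\hat\phi/\tilde f$, where $\tilde f=\hat f\vee a_n$ and
\[
\hat\phi=\frac1{n\eta^D}\sum_{k=1}^n\bH\Big(\frac{x-X_k}{\eta}\Big)Y_k,
\qquad
\hat f=\frac1{n\eta^D}\sum_{k=1}^n\bH\Big(\frac{x-X_k}{\eta}\Big).
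\]
If $D=0$, empty products and the density $f$ below are equal to $1$.

\subsection{Results}

We study $\MSE(t,z)=\EE[(\tilde\lambda-\theta_0)^2\mid\Ss]$. The following assumptions are understood to hold a.s., and the neighbourhoods and bounds in them may depend on $\Ss$.

\begin{description}
\item[(A1)] Given $\Ss$, the vector $X_1$ has a density $f$. It is continuous near $x$ with $f(x)>0$, and $\theta$ is continuous near $(t,x)$.
\item[(A2)] Near $(t,x)$, the functions $f$ and $f\theta$ are twice differentiable in each variable, and these second derivatives are bounded.
\item[(A3)] $H$ is bounded and vanishes outside $[-1,1]$, and $K$ is square integrable and vanishes outside $[0,1]$. Both have integral $1$ and first moment $0$.
\item[(A4)] $h\to0$, $\eta\to0$ and $nh\eta^D\to\infty$.
\item[(A5)] $a_n\to0$ and $n\eta^Da_n\to\infty$.
\end{description}

All of these follow from the assumptions of \cite[Theorem~1]{KM}. Hypotheses (H1)--(H2) there give (A1), (H3) gives (A2), and (H5)--(H6) give (A3). Condition (A4) is part of that theorem. Finally, (H7) sets $a_n=(n\eta^D)^{\varepsilon-1}$ with $0<\varepsilon<1/2$, which gives (A5). The next statement therefore contains \cite[Theorem~1]{KM}.

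\begin{theorem}\label{th:mse}
Under {\rm (A1)--(A5)}, almost surely as $n\to\infty$,
\[
\MSE(t,z)=O\Big(h^4+\eta^4+\frac1{nh\eta^{dM_t}}\Big).
\]
\end{theorem}

Continuity is enough for consistency, as in \cite[Proposition~3]{KM}.

\begin{proposition}\label{pr:cons}
Under {\rm (A1)} and {\rm (A3)--(A5)}, $\MSE(t,z)\to0$ a.s. In particular, $\tilde\lambda\to\theta_0$ in probability.
\end{proposition}

The last statement contains \cite[Theorem~4]{KM}. The statistic in it may be given any value on $\{\tilde\lambda\le0\}$.

\begin{theorem}\label{th:clt}
Assume {\rm (A1)--(A5)}, and suppose that a.s.\ $\theta_0>0$ and $nh\eta^D(h^4+\eta^4)\to0$. Then
\[
(nh\eta^D)^{1/2}\,
\frac{\tilde\lambda-\theta_0}{\big[\tilde\lambda\,\norm K_2^2\norm H_2^{2D}/\tilde f\,\big]^{1/2}}
\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}
\item Theorem~1 of \cite{KM} also assumes $n\eta^{D+4}\to0$. This excludes the balanced choice $h=\eta=n^{-1/(5+D)}$. Theorem~\ref{th:mse} allows that choice and gives $\MSE(t,z)=O(n^{-4/(5+D)})$.
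\item Hypotheses (H4) and (H8) of \cite{KM} are not used. For $D\ge1$, the positive lower bound on $f$ in (H4) can only be meant locally, since $f$ is integrable. We need only $f(x)>0$.
\item The bound in \cite[Lemma~7]{KM} contains the term $(n\eta^D)^{-2\varepsilon}$. This can exceed the announced rate, for example if $h=(n\eta^D)^{-1/5}$ and $\varepsilon<2/5$. No such term arises below.
\item As in \cite{KM}, the constant in Theorem~\ref{th:mse} and the rank from which the bound holds depend on $\Ss$. Averaging the bound over $\Ss$, as in \cite[Corollary~2]{KM}, is a separate question that we do not address.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

Throughout this section we fix the times $S_i$ and work under the conditional law given $\Ss$, still written $\PP$ and $\EE$. Thus $D$, $x$, $h$, $\eta$ and $a_n$ are deterministic, and the pairs $(X_k,Y_k)$ are i.i.d. We drop the index $k$ for a generic observation.

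The only fact about point processes that we use is Campbell's theorem \cite[Section~3.2]{Ki}. If $\Pi$ is a Poisson process with bounded intensity $\nu$ on a bounded interval and $\psi$ is square integrable, then $\int\psi\dd\Pi$ has mean $\int\psi\nu$, variance $\int\psi^2\nu$ and characteristic function $\xi\mapsto\exp\int(e^{i\xi\psi}-1)\nu$.

\subsection{Proof of Theorem~\ref{th:mse}}\label{sec:main}

Put $m=n\eta^D$ and $L=\sup|\bH|$. Then
\[
\tilde\lambda=\frac{\sum_kw_kY_k}{\big(\sum_kw_k\big)\vee b},
\qquad\text{where}\quad
w_k=\frac1L\,\bH\Big(\frac{x-X_k}{\eta}\Big),\quad b=\frac{ma_n}{L}.
\]
We check the assumptions of Lemma~\ref{le:ratio} for large $n$.

Clearly $|w|\le1$. A change of variables and (A1) give
\begin{equation}\label{eq:p}
p:=\EE w\sim\eta^Df(x)/L,\qquad \EE|w|\sim\norm\bH_1\,p .
\end{equation}
Hence, for large $n$, we have $p>0$ and $\EE|w|\le\kappa p$ with $\kappa=2\norm\bH_1$. By (A5), we also have $1\le b\le np/2$.

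For large $n$, we have $t-h>S_{M_t}$, and $\theta\le\Theta:=\theta_0+1$ on the box
\[
B_n=[t-h,t]\times\big(x+[-\eta,\eta]^D\big).
\]
Given $X$, the process $N$ is then Poisson on $[t-h,t]$ with intensity $\theta(\cdot,X)$. On $\{w\ne0\}$ we have $X\in x+[-\eta,\eta]^D$, and Campbell's theorem gives
\begin{align}
\EE[Y\mid X]&=\int K(u)\,\theta(t-hu,X)\dd u,\label{eq:mean}\\
\EE[Y^2\mid X]&\le\sigma^2:=\Theta^2\norm K_1^2+\Theta\norm K_2^2/h.\notag
\end{align}
Since $w$ is a function of $X$, the last bound also holds given $w$. Moreover $0\le\theta_0\le\sigma$ and $\sigma^2=O(1/h)$.

Set $g=f\theta-\theta_0f$, so that $g(t,x)=0$. By \eqref{eq:mean},
\begin{equation}\label{eq:beta}
\EE[w(Y-\theta_0)]=\frac{\eta^D\beta}{L},
\qquad
\beta:=\iint K(u)\bH(v)\,g(t-hu,x-\eta v)\dd u\dd v .
\end{equation}
Lemma~\ref{le:ratio} with $c=\theta_0$, together with \eqref{eq:p}, now yields
\begin{equation}\label{eq:master}
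\MSE(t,z)=O\Big(\beta^2+\frac1{mh}\Big).
\end{equation}
By (A2) and Lemma~\ref{le:bias}, $\beta=O(h^2+\eta^2)$. This proves the theorem.\qed

\subsection{Proof of Proposition~\ref{pr:cons}}

The proof of \eqref{eq:master} did not use (A2), and $\beta\to0$ because $g$ is continuous and vanishes at $(t,x)$. Hence $\MSE(t,z)\to0$. Markov's inequality gives convergence in probability given $\Ss$, and dominated convergence removes the conditioning.\qed

\subsection{Proof of Theorem~\ref{th:clt}}

The variances of $m^{-1}\sum w_k$ and $m^{-1}\sum w_k^2$ are at most $n\EE|w|/m^2=O(1/m)$. Computing their means as in \eqref{eq:p}, we obtain, in probability,
\begin{equation}\label{eq:lln}
\hat f\to f(x),\qquad \frac1m\sum_kw_k^2\to\frac{f(x)\norm\bH_2^2}{L^2}.
\end{equation}
Let $\mu_k=\EE[Y_k\mid X_k]$. With probability tending to one, $\tilde f=\hat f$, and then $(mh)^{1/2}(\tilde\lambda-\theta_0)=L(T+U)/\hat f$ with
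\[
T=\Big(\frac hm\Big)^{1/2}\sum_kw_k(Y_k-\mu_k),
\qquad
U=\Big(\frac hm\Big)^{1/2}\sum_kw_k(\mu_k-\theta_0).
\]
By \eqref{eq:mean}, $\mu$ is bounded on $\{w\neq0\}$. So \eqref{eq:beta} gives $\EE U^2=O(h+mh\beta^2)$, which tends to $0$.

Write $e^{iy}-1-iy=-y^2\rho(y)/2$, where $\rho$ is continuous, $|\rho|\le1$ and $\rho(0)=1$. By Campbell's theorem,
\[
\EE[e^{i\xi T}\mid X_1,\ldots,X_n]=\exp\Big(-\frac{\xi^2}{2m}\sum_{k:\,w_k\ne0}w_k^2J_k\Big),
\]
where
\[
J_k=\int K^2(u)\,\rho\Big(\frac{\xi w_kK(u)}{\sqrt{mh}}\Big)\,\theta(t-hu,X_k)\dd u .
\]
We have $|w_k|\le1$, $mh\to\infty$ and $\sup_{B_n}|\theta-\theta_0|\to0$. By dominated convergence, $|J_k-\theta_0\norm K_2^2|$ is therefore bounded on $\{w_k\neq0\}$ by a deterministic null sequence that does not depend on $k$. The conditional characteristic function has modulus at most $1$, so \eqref{eq:lln} shows that $LT$ converges in law to $\mathcal N\big(0,\theta_0f(x)\norm K_2^2\norm\bH_2^2\big)$.

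Since $\tilde\lambda\to\theta_0$ and $\tilde f\to f(x)$ in probability, Slutsky's lemma gives the theorem conditionally on $\Ss$. The limit law does not depend on $\Ss$, and dominated convergence removes the conditioning.\qed

\section{Appendix}\label{sec:appendix}

The first lemma is the usual bias bound for a product kernel. We move one coordinate at a time, as is customary in anisotropic smoothing, so that no bound on mixed derivatives is needed.

\begin{lemma}\label{le:bias}
Assume {\rm (A3)}. Let $g$ be continuous on $B_n$ and twice differentiable in each variable, with $|\partial_j^2g|\le Q$ for $j=0,\ldots,D$. Then
\[
\Big|\iint K(u)\bH(v)\,g(t-hu,x-\eta v)\dd u\dd v-g(t,x)\Big|
\le\frac Q2\norm K_1\norm\bH_1(h^2+D\eta^2).
\]
\end{lemma}

\begin{proof}
Write $(u_0,\ldots,u_D)=(u,v)$ and $(h_0,\ldots,h_D)=(h,\eta,\ldots,\eta)$. Let $P_{-1}=(t,x)$ and $P_j=P_{j-1}-h_ju_je_j$, where $(e_j)$ is the canonical basis. On the support of the kernels, Taylor's formula in one variable gives
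\[
g(P_j)-g(P_{j-1})=-h_ju_j\,\partial_jg(P_{j-1})+r_j,\qquad |r_j|\le Qh_j^2/2 .
\]
Multiply by $K(u)\bH(v)$ and integrate, first in $u_j$. The linear term vanishes because $P_{j-1}$ does not depend on $u_j$. Summing over $j$ gives the bound.
\end{proof}

The second lemma deals with the random denominator.

\begin{lemma}\label{le:ratio}
Let $(w_k,Y_k)$, $1\le k\le n$, be independent copies of a pair $(w,Y)$ such that
\[
|w|\le1,\qquad p:=\EE w>0,\qquad \EE|w|\le\kappa p,\qquad
\EE[Y^2\mid w]\le\sigma^2\ \text{ on }\{w\ne0\}.
\]
Let $W=\sum_kw_k$ and $R=\sum_kw_kY_k/(W\vee b)$, where $1\le b\le np/2$. If $|c|\le\sigma$, then
\[
\EE(R-c)^2\le4\Big(\frac{\EE[w(Y-c)]}{p}\Big)^2+C_\kappa\frac{\sigma^2}{np},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
On $\{W\ge np/2\}$ the trimming is inactive, so $R-c=\sum_kw_k(Y_k-c)/W$. The terms of this sum are i.i.d., with second moment at most $4\sigma^2\EE|w|\le4\sigma^2\kappa p$. Hence
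\begin{equation}\label{eq:good}
\EE\big[(R-c)^2\1_{\{W\ge np/2\}}\big]
\le\frac4{(np)^2}\Big(n^2\big(\EE[w(Y-c)]\big)^2+4n\sigma^2\kappa p\Big).
\end{equation}

For the complementary event, put $A=\sum_k|w_k|$ and $s=1/(20\kappa)$. Note that $\kappa\ge1$. Since $b\ge1$, we have $|R-c|\le\sigma+\sum_k|w_kY_k|$, and Minkowski's inequality gives
\[
\EE\big[(R-c)^2\mid w_1,\ldots,w_n\big]\le\sigma^2(1+A)^2\le4\sigma^2s^{-4}e^{s^2A}.
\]
The last step uses $1+A\le2s^{-2}(1+s^2A/2)\le2s^{-2}e^{s^2A/2}$. Bounding $\1_{\{W<np/2\}}$ by $e^{s(np/2-W)}$ and using independence, we get
\[
\EE\big[(R-c)^2\1_{\{W<np/2\}}\big]
\le4\sigma^2s^{-4}e^{snp/2}\Big(\EE\,e^{s^2|w|-sw}\Big)^n .
\]
The exponent $y=s^2|w|-sw$ satisfies $|y|\le2s|w|\le1$, so $e^y\le1+y+y^2\le1-sw+5s^2|w|$. Therefore
\[
\EE\,e^{s^2|w|-sw}\le1-sp+5s^2\kappa p=1-\tfrac34sp\le e^{-3sp/4},
\]
and
\begin{equation}\label{eq:bad}
\EE\big[(R-c)^2\1_{\{W<np/2\}}\big]\le4\sigma^2s^{-4}e^{-snp/4}\le\frac{16\sigma^2}{s^5np}.
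\end{equation}
Adding \eqref{eq:good} and \eqref{eq:bad} proves the lemma with $C_\kappa=16\kappa+16(20\kappa)^5$.
\end{proof}

\end{document}
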